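# Two-layer ReLU approximation to piecewise constant functions: sharp bounds on oscillation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai, Choi, and Liu approximated the step function across a convex interface by three-layer ReLU neural networks that turn at most once along every line. We determine how much oscillation is forced when a layer is removed. Suppose that the interface in $\mathbb R^d$, $d\ge3$, is smooth and has a point of nonzero Gaussian curvature. A two-layer ReLU network of any width with $L^2$ error $\varepsilon$ then has, on average, at least $c\,\varepsilon^{-(d+2)/2}$ turning points along a line, unless the total area and curvature of its level sets exceeds $\exp(\varepsilon^{-1/3})$. We construct networks that attain this order. When that total is polynomial in $1/\varepsilon$, the optimal order is, up to logarithms, $\varepsilon^{-2}$ for smooth curved interfaces in the plane and $\varepsilon^{-1}$ for polyhedral interfaces with at least two edges in any dimension. For all these interfaces, two-layer networks with values in $[0,1]$ and convex sublevel sets stay a fixed distance from the target, with no restriction on width or weights.

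## 1. Introduction

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded convex domain, such as the unit cube. Suppose that $\Omega$ is the disjoint union of two open sets $\Omega_1,\Omega_2$ and an interface $\Gamma$ of Lebesgue measure zero, and set
$$\chi(x)=\begin{cases}0,&x\in\Omega_1,\\ 1,&x\in\Omega_2.\end{cases}$$
Such functions model shocks and contact discontinuities. In those applications an approximation is judged by its spurious oscillation as well as by its error.

Petersen and Voigtlaender [11] obtained optimal rates for approximating $\chi$ by deep ReLU neural networks (NNs). Cai, Choi, and Liu [1] gave explicit approximations with three layers, that is, two hidden layers. For convex $\Omega_1$ their formula is
$$1-\sigma\Big(1-\frac1\delta\sum_{i=1}^n\sigma(a_i\cdot x-b_i)\Big),\qquad \sigma(t)=\max\{0,t\},\tag{1.1}$$
where the half-spaces $a_i\cdot x\le b_i$ cut out a polytope close to $\Omega_1$. They point out that their constructions neither overshoot nor oscillate. Indeed, (1.1) has values in $[0,1]$ and convex sublevel sets, however small the error.

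It is also stated in [1] that three layers are necessary, but the proofs there concern sufficiency. Two-layer NNs are dense in $L^2(\Omega)$, so necessity must involve more than accuracy. Eldan and Shamir [4] and Safran and Shamir [12] proved lower bounds on the width of two-layer NNs, in the latter case for the indicator of a ball. Ongie et al. [10] and, more recently, Maiale [9] separated two layers from three by the size of the weights. Such bounds do not force oscillation, since a wide network with large weights can be monotone along every line. Lukáčová-Medviďová and Schneider [8] showed that shallow networks with nonnegative weights cannot approximate all monotone functions; there the constraint is on the parameters. Telgarsky [14] counted oscillations to show that shallow networks have too few for certain targets. We know of no earlier result showing that they must have too many.

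We consider two questions.

1. Can the construction of [1] be reduced to two layers, at any cost in width, and remain free of overshoot and oscillation?
2. If not, how many oscillations does accuracy $\varepsilon$ require?

For curved interfaces, and for interfaces with two edges, the first answer is no (Corollary 3.5). The table answers the second question. It gives the least possible mean number of turning points along a line at $L^2$ error $\varepsilon$.

| Interface | Lower bound | Construction |
|---|---|---|
| smooth with a curved point, $d\ge3$ | $\varepsilon^{-(d+2)/2}$ | $\varepsilon^{-(d+2)/2}$ |
| smooth with a curved point, $d=2$ | $\varepsilon^{-2}\log^{-2}(1/\varepsilon)$ | $\varepsilon^{-2}$ |
| polyhedral with at least two edges, $d\ge2$ | $\varepsilon^{-1}\log^{-2}(1/\varepsilon)$ | $\varepsilon^{-1}\log^{C}(1/\varepsilon)$ |

The table concerns two-layer NNs of arbitrary width for which $W$, the total area and curvature of the level sets, is polynomial in $1/\varepsilon$. The lower bounds also hold if the Lipschitz constant is polynomial instead. In the first row, $W\le\exp(\varepsilon^{-1/3})$ is enough. We do not know whether the restriction on $W$ can be removed entirely.

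For comparison, Jackson's theorem gives polynomials of degree $O(\varepsilon^{-2})$ with error $\varepsilon$, and these turn $O(\varepsilon^{-2})$ times on each line. Thus, in the first row, two-layer ReLU NNs oscillate more than polynomials do, with an exponent that grows with the dimension.

Section 2 defines the measures of oscillation, and Section 3 states the results. The lower bound is proved in Section 4 and the constructions are given in Section 5. Section 6 applies the results to the examples of [1].

## 2. Two-layer ReLU neural network functions

A two-layer ReLU NN function has the form
$$\mathcal N(x)=L(x)+\sum_{i=1}^n\alpha_i\,\sigma(a_i\cdot x-b_i),\qquad |a_i|=1,$$
where $L$ is affine and can be realized with two further neurons. Replacing $(a_i,b_i)$ by $(-a_i,-b_i)$ changes only $L$. We may therefore assume that the breaking hyperplanes $H_i=\{a_i\cdot x=b_i\}$ are distinct and that $\alpha_i\neq0$. Integration by parts gives
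$$\int\mathcal N\,\Delta\varphi=\sum_i\alpha_i\int_{H_i}\varphi\qquad\text{for }\varphi\in C_c^\infty(\Omega).\tag{2.1}$$

For a continuous piecewise linear function $f$ on an interval, let $T(f)$ be the number of sign changes in its sequence of nonzero slopes. This counts the turning points of $f$, with a flat top or bottom counted once. For a convex open set $G$, define
$$\operatorname{Osc}(\mathcal N;G)=\int_{S^{d-1}}\int_{v^\perp}T\big(\mathcal N|_{G\cap(y+\mathbb Rv)}\big)\,dy\,dv,\qquad \operatorname{Osc}(\mathcal N)=\operatorname{Osc}(\mathcal N;\Omega),$$
where $dv$ is the uniform probability measure. Up to a factor depending on $\Omega$, $\operatorname{Osc}(\mathcal N)$ is the mean number of turning points on a random line through $\Omega$.

At a point of $H_i$ lying on no other breaking hyperplane, $\mathcal N$ has one-sided gradients $g_-$ and $g_+=g_-+\alpha_ia_i$. They have the same component $\tau$ tangent to $H_i$. Put
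$$\kappa=\Big|\int_0^{\alpha_i}\frac{|\tau|^2\,ds}{|g_-+sa_i|^3}\Big|,\qquad \omega=\Big|\int_0^{\alpha_i}\frac{|\tau|^2\,ds}{|g_-+sa_i|^2}\Big|,$$
with $\kappa=\omega=0$ if $\tau=0$, and define
$$W(\mathcal N)=\int_\Omega|\nabla\mathcal N|+\sum_i\int_{H_i\cap\Omega}\omega .$$
The density $\omega$ equals $|\tau|$ times the angle between $g_-$ and $g_+$. By the coarea formula, $W(\mathcal N)$ is therefore the integral over $t$ of the area plus the total absolute curvature of the polyhedral surface $\{\mathcal N=t\}$. Here the curvature is the sum, over the $(d-2)$-dimensional faces, of volume times bending angle.

Throughout, $c$ and $C$ denote positive constants that may depend on $d$ and the partition, but not on $\mathcal N$ or $\varepsilon$. We write $\angle(a,a')\in[0,\pi/2]$ for the angle between the lines spanned by $a$ and $a'$. The next lemma is a computation of Crofton type.

**Lemma 2.1.** *We have $\sum_i\int_{H_i\cap G}\kappa\le C\operatorname{Osc}(\mathcal N;G)$, with $C$ depending only on $d$.*

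*Proof.* Consider a point of $H_i$ with $\tau\ne0$. The line through it in direction $v$ turns there if $v\cdot g_-$ and $v\cdot g_+$ have opposite signs. For these $v$, the quantity
$$(v\cdot a_i)\big(\operatorname{sgn}(v\cdot g_+)-\operatorname{sgn}(v\cdot g_-)\big)$$
equals $2|v\cdot a_i|\operatorname{sgn}\alpha_i$. It vanishes for almost all other $v$. Its integral over $v$ is a positive dimensional constant times $a_i\cdot(g_+/|g_+|-g_-/|g_-|)$, which has modulus $\kappa$. Integrate over $H_i\cap G$, and note that $|v\cdot a_i|$ is the Jacobian of the projection $H_i\to v^\perp$. ∎

Since $\omega\le\operatorname{Lip}(\mathcal N)\,\kappa$, where the Lipschitz constant is taken on $\Omega$, it follows that
$$W(\mathcal N)\le C\operatorname{Lip}(\mathcal N)\,\big(1+\operatorname{Osc}(\mathcal N)\big).\tag{2.2}$$

## 3. Main results

We use the following terms.

- A *curved point* is a point of $\Omega$ near which $\Gamma$ is a $C^\infty$ hypersurface of nonzero Gaussian curvature, with $\Omega_1$ on one side and $\Omega_2$ on the other.
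- An *edge* is a $(d-2)$-dimensional affine subspace $E$ such that, near some point of $E\cap\Omega$, one of $\Omega_1,\Omega_2$ is a wedge with ridge $E$ and opening angle in $(0,\pi)$, and the other is its exterior. In the plane an edge is a corner.
- The interface is *smooth* if $\Omega_1=\Omega\cap D$ and $\Gamma=\Omega\cap\partial D$ for a bounded domain $D$ with $C^\infty$ boundary. If $\overline D\subset\Omega$, a curved point always exists.
- The interface is *polyhedral* if it lies in finitely many hyperplanes.

Below, $0<\varepsilon<1/2$. An *$\varepsilon$-approximation* is a two-layer ReLU NN function with $\|\chi-\mathcal N\|_{L^2(\Omega)}\le\varepsilon$. For such a function we write
$$\Lambda=\log\big(W(\mathcal N)+1/\varepsilon\big).$$

**Lemma 3.1.** *There is $c>0$ such that every $\varepsilon$-approximation has the following properties.*

*(A) If $\Gamma$ has a curved point and $\varepsilon\Lambda^2\le c$, then*
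$$1+\operatorname{Osc}(\mathcal N)\ge c\min\big\{\varepsilon^{-(d+2)/2},\,(\varepsilon\Lambda)^{-2(d-1)}\big\}.$$

*(B) If $d=2$ and $\Gamma$ has two distinct corners, then $1+\operatorname{Osc}(\mathcal N)\ge c\,\varepsilon^{-1}\Lambda^{-2}$.*

**Lemma 3.2.** *If $\Gamma$ is smooth or polyhedral, there is an $\varepsilon$-approximation with $0\le\mathcal N\le1$ on $\Omega$, with $\operatorname{Lip}(\mathcal N)+W(\mathcal N)\le C\varepsilon^{-C}$, and with*
$$\operatorname{Osc}(\mathcal N)\le\begin{cases}C\varepsilon^{-(d+2)/2}&\text{if }\Gamma\text{ is smooth},\\ C\varepsilon^{-1}\log^C(1/\varepsilon)&\text{if }\Gamma\text{ is polyhedral}.\end{cases}$$

These lemmas are proved in Sections 4 and 5.

**Theorem 3.3.** *Suppose that $\Gamma$ has a curved point. For all sufficiently small $\varepsilon$, every $\varepsilon$-approximation with $W(\mathcal N)\le\exp(\varepsilon^{-1/3})$ satisfies*
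$$\operatorname{Osc}(\mathcal N)\ge\begin{cases}c\,\varepsilon^{-(d+2)/2},&d\ge3,\\ c\,\varepsilon^{-2}\Lambda^{-2},&d=2.\end{cases}$$
*If $\Gamma$ is also smooth, some such approximation has $\operatorname{Osc}(\mathcal N)\le C\varepsilon^{-(d+2)/2}$.*

*Proof.* For small $\varepsilon$ we have $\Lambda\le2\varepsilon^{-1/3}$, so Lemma 3.1(A) applies. The second term in its minimum is at least $c\,\varepsilon^{-4(d-1)/3}$, and $4(d-1)/3\ge(d+2)/2$ when $d\ge3$. The upper bound is Lemma 3.2. ∎

**Theorem 3.4.** *Suppose that $\Gamma$ has two distinct edges. Every $\varepsilon$-approximation satisfies*
$$1+\operatorname{Osc}(\mathcal N)\ge c\,\varepsilon^{-1}\Lambda^{-2}.$$
*If $\Gamma$ is also polyhedral, some $\varepsilon$-approximation has $\Lambda\le C\log(1/\varepsilon)$ and $\operatorname{Osc}(\mathcal N)\le C\varepsilon^{-1}\log^C(1/\varepsilon)$.*

*Proof.* In view of the two lemmas, only the lower bound for $d\ge3$ remains. We restrict to planes $P=y+P_0$, where $P_0$ is a uniformly distributed two-dimensional subspace and $y\in P_0^\perp$ carries Lebesgue measure. Then
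$$\int\|\chi-\mathcal N\|^2_{L^2(P\cap\Omega)}\,dP\le\varepsilon^2,\qquad\int\operatorname{Osc}(\mathcal N|_P)\,dP=\operatorname{Osc}(\mathcal N),\qquad\int W(\mathcal N|_P)\,dP\le W(\mathcal N).\tag{3.1}$$
The first two relations, and the gradient part of the third, follow from Fubini's theorem.

For the curvature part, let $\Pi$ be the projection onto $P_0$, and put $g=g_-+sa_i$. The coarea factor of $H_i\to P_0^\perp$ is $|\Pi a_i|$. The density $\omega_P$ of $\mathcal N|_P$ satisfies
$$|\Pi a_i|\,\omega_P=\Big|\int_0^{\alpha_i}\frac{|\Pi g\wedge\Pi a_i|^2}{|\Pi g|^2}\,ds\Big|\le\omega .$$
The inequality holds because $a_i$ may be replaced in the wedge product by its component orthogonal to $g$, which has length $|\tau|/|g|$. This proves (3.1).

Let $E\neq E'$ be edges, and choose wedge points in $E\setminus E'$ and $E'\setminus E$. A generic plane through these two points is transversal to both edges. Its section therefore has two corners, as do the sections by nearby planes. Lemma 3.1(B) holds on almost every such plane, with some constant $c(P)>0$. By countable subadditivity, one constant works on a set of planes of positive outer measure. This set does not depend on $\mathcal N$.

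By (3.1) and Chebyshev's inequality, the set contains a plane on which the error, $\operatorname{Osc}$, and $W$ are at most $C\varepsilon$, $C\operatorname{Osc}(\mathcal N)$, and $CW(\mathcal N)$. If $C\varepsilon<1/2$, apply Lemma 3.1(B) on that plane. Otherwise the claim is trivial. ∎

By (2.2), the lower bounds of both theorems hold for small $\varepsilon$, with $\log(1/\varepsilon)$ in place of $\Lambda$, whenever $\operatorname{Lip}(\mathcal N)$ is bounded by a fixed power of $1/\varepsilon$. Indeed, either $\operatorname{Osc}(\mathcal N)\ge\varepsilon^{-(d+2)/2}$ already, or $W(\mathcal N)$ is polynomially bounded. The next statement needs no bound on $W$ or on the slope.

**Corollary 3.5.** *Suppose that $\Gamma$ has a curved point or two distinct edges. There is $\varepsilon_0>0$ such that $\|\chi-\mathcal N\|_{L^2(\Omega)}\ge\varepsilon_0$ for every two-layer ReLU NN function that has values in $[0,1]$ and convex sublevel sets in $\Omega$.*

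*Proof.* Such a function turns at most once on each line, so $\operatorname{Osc}(\mathcal N)\le C$. By monotonicity of intrinsic volumes [13], convex subsets of $\Omega$ have uniformly bounded surface area and total mean curvature. Hence $W(\mathcal N)\le C$. For small $\varepsilon$, these bounds contradict Theorem 3.3 or Theorem 3.4. ∎

## 4. Proof of Lemma 3.1

We first show that, where $\mathcal N$ rarely turns, neurons transversal to its level sets have small total weight. This bounds the total weight of the neurons nearly tangent to $\Gamma$, in a fixed proportion of directions, by $C\varepsilon(1+\operatorname{Osc}(\mathcal N))^2$. A test function tuned to these directions then shows that the same weight must be large.

### 4.1. A local estimate

Write $B_R$ for the ball of radius $R$ about the origin. The ordering argument below is similar in spirit to rigidity arguments for the eikonal equation [7].

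**Lemma 4.1.** *For $0<\theta<1$ there are $R,\eta,C_\theta>0$, depending only on $d$ and $\theta$, with the following property. If $f$ is a two-layer ReLU NN function with $\operatorname{Osc}(f;B_R)\le\eta$, then for some unit vector $e$,*
$$\sum_{H_i\cap\overline B_1\ne\emptyset,\ \angle(a_i,e)\ge\theta}|\alpha_i|\le C_\theta\|f\|_{L^2(B_R)}.$$

*Proof.* Put $R=1+25/\theta$ and $\rho=(R+2)^{-d}/3$, and abbreviate $\|f\|=\|f\|_{L^2(B_R)}$. Call $x\in B_2$ *calm* if it lies on exactly one $H_i$, and $f$ is monotone on $B_R\cap(x+\mathbb Rv)$ for all $v$ outside a set of measure at most $\rho$.

The integral of $|v\cdot a_i|$ over a set of directions of measure greater than $\rho$ is at least $c\rho^2$. Hence the points of $H_i\cap B_2$ that are not calm have area at most $C\eta/\rho^2$. Choose $\eta\le1$ so small that the calm points fill at least half of $H_i\cap B_2$ whenever $H_i$ meets $\overline B_1$. If no $H_i$ meets $\overline B_1$, there is nothing to prove.

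*Step 1: comparison with a calm point.* Let $x$ be calm, let $g$ be a nonzero one-sided gradient at $x$, and put $\nu=g/|g|$. On almost every monotone line through $x$, the sign of $g\cdot v$ determines the direction of monotonicity. Thus, for $z\in B_R$,
$$f(z)\ge f(x)\ \text{ if }\ \nu\cdot(z-x)>0,\qquad f(z)\le f(x)\ \text{ if }\ \nu\cdot(z-x)<0,\tag{4.1}$$
except on a cone occupying at most a fraction $\rho$ of each ball centered at $x$.

If both one-sided gradients are nonzero, both inequalities are strict, after enlarging the cone by a null set. If one gradient vanishes, then $\nu=\pm a_i$, and the inequality on the side of the nonzero gradient is strict. Applying (4.1) in $B(x,1)$ also gives
$$|f(x)|\le C\|f\|.\tag{4.2}$$

*Step 2: the directions nearly agree.* We claim that $|\nu-\nu'|\le\theta/4$ for any two pairs $(x,\nu)$ and $(x',\nu')$ as in Step 1. Suppose not, and put $w=(\nu'-\nu)/|\nu'-\nu|$. Then $w\cdot\nu'=-w\cdot\nu>\theta/8$.

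On the ball $B((R-1)w,1)$ we have $\nu'\cdot(z-x')>0>\nu\cdot(z-x)$. On $B(-(R-1)w,1)$ the signs are reversed. By the choice of $\rho$, these balls contain points $z_+$ and $z_-$ outside both exceptional cones. Then
$$f(x')\le f(z_+)\le f(x)\le f(z_-)\le f(x'),$$
and one of the two middle inequalities is strict. This contradiction proves the claim. Let $e$ be any one of the vectors $\nu$.

*Step 3: transversal hyperplanes.* Fix an index $i$ occurring in the sum, and let $K$ be the set of calm points of $H_i$. Let $w$ now be the normalized projection of $e$ onto $a_i^\perp$, so that $w\cdot e\ge\theta/2$. By Step 2, a nonzero one-sided gradient on $K$ satisfies $w\cdot g\ge\theta|g|/4$. Since $w\cdot g_-=w\cdot g_+$, both gradients are nonzero, and
$$|\tau|\ge\partial_wf\ge\theta m/4\quad\text{on }K,\qquad m=\max\{|g_-|,|g_+|\}.\tag{4.3}$$

Suppose that $x$ and $x'=x+tw$ belong to $K$, with $t>0$. On the ball of radius $\theta t/10$ about their midpoint, $\nu\cdot(z-x)>0>\nu'\cdot(z-x')$. This ball lies in $B(x,t)\cap B(x',t)$, and $2\rho<(\theta/10)^d$. It therefore contains a point $z$ outside both cones, and $f(x)<f(z)<f(x')$.

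So $f$ is injective on the part of $K$ in any line parallel to $w$. By (4.2), the integral of $\partial_wf$ over that part is at most $C\|f\|$. Fubini's theorem and (4.3) give $\int_Km\le C_\theta\|f\|$.

On $K$ we also have $\kappa\ge|\alpha_i||\tau|^2/m^3\ge|\alpha_i|\theta^2/(16m)$. The Cauchy–Schwarz inequality now yields
$$|\alpha_i|\,|K|^2\le\frac{16}{\theta^2}\int_Km\int_K\kappa\le C_\theta\|f\|\int_K\kappa .$$
Since $|K|\ge c$, summing over $i$ and applying Lemma 2.1 finishes the proof. ∎

### 4.2. Nearly tangent neurons

A *family* consists of a closed spherical cap $U$, of angular radius less than $\pi/4$, and a Lipschitz map $p:U\to\Omega$. Its hyperplanes are $\{x:u\cdot(x-p(u))=0\}$ for $u\in U$. For $d=2$, two families *cross* if their caps have positive $\angle$-distance and some disc in $\Omega$ is covered by the lines of each family.

Given a family and a small $r>0$, choose a maximal $3r$-separated set $u_1,\dots,u_J$ in $U$, so that $J\asymp r^{1-d}$. Put $p_j=p(u_j)$. Let $\mathcal B_j$ be the set of hyperplanes that pass within distance $r$ of $p_j$ and whose normal makes an angle at most $r$ with $u_j$. These sets are disjoint.

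**Lemma 4.2.** *Fix one family if $d\ge3$, or two crossing families if $d=2$. There is $c_1>0$ with the following property. Let $\mathcal N$ be an $\varepsilon$-approximation, put $h=c_1/(1+\operatorname{Osc}(\mathcal N))$, and suppose that $r^{d-1}\le c_1h$. Then one of the given families has a set $\mathcal J$ of at least $c\,r^{1-d}$ indices such that*
$$\sum_{j\in\mathcal J}\ \sum_{H_i\in\mathcal B_j}|\alpha_i|\le C\varepsilon h^{-2}.$$

*Proof.* We will fix $\theta$, then a large number $A$, and then $c_1$. Take $R$ and $\eta$ from Lemma 4.1. Tile $\mathbb R^d$ by cubes of diameter $h$. Call a cube *quiet* if the concentric ball $B$ of radius $Rh$ lies in $\Omega_1$ or in $\Omega_2$ and satisfies
$$\operatorname{Osc}(\mathcal N;B)\le\eta h^{d-1},\qquad\|\chi-\mathcal N\|_{L^2(B)}^2\le A\varepsilon^2h^d .$$
Let $Z$ be the part of $\Omega$ not covered by quiet cubes. The balls have bounded overlap, so
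$$|Z|\le\big|\{x\in\Omega:\operatorname{dist}(x,\Gamma\cup\partial\Omega)\le(R+1)h\}\big|+C_\theta\big(h\operatorname{Osc}(\mathcal N)+A^{-1}\big).$$
For fixed $\theta$, we can make $|Z|$ as small as we wish by taking $A$ large and $c_1$ small.

On a quiet cube with center $z$, apply Lemma 4.1 to $f(x)=\mathcal N(z+hx)-\chi(z)$, whose output weights are $h\alpha_i$. Denote the resulting unit vector by $e(x)$ for $x$ in that cube. For a hyperplane $H$ with normal $a$, put
$$S(H)=\{x\in\Omega:\operatorname{dist}(x,H)\le h/2\},\qquad X(H)=\{x\in S(H)\setminus Z:\angle(a,e(x))\ge\theta\}.$$
Lemma 4.1 gives $\sum_i|\alpha_i|\mathbf 1_{X(H_i)}\le C_{\theta,A}\,\varepsilon/h$ pointwise. Therefore
$$\sum_i|\alpha_i|\,|X(H_i)|\le C_{\theta,A}\,\varepsilon/h.$$
It suffices to find a constant $c_0>0$ and $c\,r^{1-d}$ indices $j$ such that
$$|X(H)|\ge c_0h\quad\text{for all }H\in\mathcal B_j.\tag{4.4}$$

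*The case $d\ge3$.* We use Córdoba's $L^2$ argument [3]. Choose $c_0$, depending only on the family and $\Omega$, so that $|S(H)|\ge2c_0h$ for all $H\in\bigcup_j\mathcal B_j$. Suppose that (4.4) fails for at least $J/2$ indices. For each of them choose a violating hyperplane $H^j$, and set
$$F=\sum_j\mathbf 1_{S(H^j)\setminus X(H^j)}.$$
Then $\int F\ge c_0hJ/2$.

The angles $\vartheta_{jk}$ between distinct chosen hyperplanes are at least $r$, and $|S(H^j)\cap S(H^k)|\le Ch^2/\vartheta_{jk}$. Since $d\ge3$, summing over dyadic ranges of angles gives
$$\sum_{k:\,0<\vartheta_{jk}\le t}\vartheta_{jk}^{-1}\le CJt^{d-2}.$$
Outside $Z$, two of the sets defining $F$ can meet only if $\vartheta_{jk}\le2\theta$. Consequently,
$$\int_\Omega F^2\le C\big(Jh+(Jh)^2\big),\qquad\int_{\Omega\setminus Z}F^2\le C\big(Jh+\theta(Jh)^2\big).$$
Applying the Cauchy–Schwarz inequality on $Z$ and on $\Omega\setminus Z$, we obtain
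$$c_0\le C\big(|Z|^{1/2}+\theta^{1/2}+(Jh)^{-1/2}\big),$$
with $C$ independent of $\theta$, $A$, and $c_1$. Since $Jh\ge c/c_1$, this is impossible for a suitable choice of these three constants.

*The case $d=2$.* Choose $\theta$ so that the caps are at least $4\theta$ apart. Let $G$ be the disc covered by both families, and arrange that $|Z|\le|G|/2$. For the indices of both families, put $X_j=\bigcap_{H\in\mathcal B_j}X(H)$.

Each $x\in G\setminus Z$ lies on a line of each family. One of these lines has a normal $u$ with $\angle(u,e(x))\ge2\theta$. Since $p$ is Lipschitz and $r\le c_1h$, we have $x\in X_j$ whenever $u_j$ belongs to that family and $\angle(u_j,u)\le ch$, provided $c$ and then $c_1$ are small. There are at least a constant times $h/r$ such indices. Hence $\sum_j|X_j|\ge ch/r$.

There are at most $C/r$ indices in all, and $|X_j|\le Ch$ for each. So (4.4) holds, with a suitable $c_0$, for at least $c/r$ indices in one of the families. ∎

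### 4.3. Smooth averages of the weights

The remaining neurons may have arbitrarily large weights. The next lemma controls their smooth averages. It is the only place where $W(\mathcal N)$ is needed.

Identify functions of hyperplanes with functions $\psi(a,b)=\psi(-a,-b)$ on $S^{d-1}\times\mathbb R$. Fix a ball $B_*=B(x_0,\rho_0)$ with $B(x_0,6\rho_0)\subset\Omega$.

**Lemma 4.3.** *If $\psi$ is $C^2$ and vanishes on all hyperplanes that miss $B_*$, then*
$$\Big|\sum_i\alpha_i\psi(H_i)\Big|\le C\,W(\mathcal N)\,\|\psi\|_{C^2}.$$

*Proof.* By a partition of unity, we may assume that $\psi(a,b)=0$ unless $|a\cdot v|\ge1/2$, for a fixed unit vector $v$. Normalize $\|\psi\|_{C^2}=1$, and orient the neurons so that $a_i\cdot v\ge0$.

For $y\in B_*\cap(x_0+v^\perp)$, consider the segment $x(t)=y+tv$, $|t|\le5\rho_0$. It lies in $\Omega$ and crosses every hyperplane on which $\psi\ne0$. Define
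$$\Psi(t,\xi)=\operatorname{sgn}(\xi\cdot v)\,|\xi|\,\psi\Big(\frac\xi{|\xi|},\frac{\xi\cdot x(t)}{|\xi|}\Big),\qquad\Psi(t,0)=0.$$
This function is $C^2$ for $\xi\ne0$ and vanishes at $t=\pm5\rho_0$. It satisfies $|\partial_t\Psi|\le|\xi|$, and $\Psi(t,s\xi)=s\Psi(t,\xi)$ for every real $s$.

Suppose that the segment crosses $H_i$ at time $t$, so that $\Psi(t,a_i)=\psi(H_i)$. For $g=g_-+sa_i\ne0$, choose $\nu=\pm g/|g|$ with $\nu\cdot a_i\ge0$. Homogeneity gives $\nabla_\xi\Psi(t,g)=\nabla_\xi\Psi(t,\nu)$ and $\nabla_\xi\Psi(t,\nu)\cdot\nu=\Psi(t,\nu)$. Taylor's formula at $\nu$ therefore yields
$$|\psi(H_i)-\nabla_\xi\Psi(t,g)\cdot a_i|\le C|a_i-\nu|^2\le C|\tau|^2/|g|^2 .$$
Integrating in $s$, we find
$$\big|\alpha_i\psi(H_i)-\big(\Psi(t,g_+)-\Psi(t,g_-)\big)\big|\le C\omega(x(t)).$$

For almost every $y$, the crossings occur one at a time. The jumps of $t\mapsto\Psi(t,\nabla\mathcal N(x(t)))$ then sum to $-\int(\partial_t\Psi)(t,\nabla\mathcal N(x(t)))\,dt$. Thus
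$$\Big|\sum_i\alpha_i\psi(H_i)\Big|\le\int|\nabla\mathcal N(x(t))|\,dt+C\sum_{\text{crossings}}\omega .$$
Averaging over $y$ proves the lemma. ∎

### 4.4. Wave packets

We now choose the families and the ball $B_*$.

In case (A), let $x_0$ be a curved point and take $\rho_0$ small. Let $p$ be the inverse of the Gauss map on a small cap $U$, with $p(U)\subset B(x_0,\rho_0/4)$. When $d=2$, two nearby tangent lines meet at a point $z\in\Omega$ different from both points of tangency. The tangent lines near either one sweep out a neighborhood of $z$. Two small disjoint subarcs of $U$ therefore give crossing families.

In case (B), choose $z\in\Omega$ off the line joining the two corners and off the lines containing their sides. For each corner $x_0$, take $p\equiv x_0$, and let $U$ be a small arc about a normal to $z-x_0$. These two families cross, and no $u\in U$ is perpendicular to a side of its corner. Take $B_*$ so small that the partition is a wedge in $B_*$.

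In both cases, fix $\zeta\in C_c^\infty(B_*)$ with $\zeta=1$ on $B(x_0,\rho_0/2)$. Let
$$w(t)=\int_1^2\widehat w(\xi)e^{i\xi t}\,d\xi,\qquad V(y)=\int_{|\xi|<1}\widehat V(\xi)e^{i\xi\cdot y}\,d\xi\quad(y\in\mathbb R^{d-1}),$$
where $\widehat w$ and $\widehat V$ are nonnegative bump functions of integral one, and $\widehat V$ is radial. We take them in the Gevrey class of order $2$, which contains the usual bump $\exp(-1/(1-|\xi|^2))$. Then $w$, $V$, and each of their derivatives decay at least like $\exp(-c|\cdot|^{1/2})$.

For $u\in U$, $0<\ell\le1$, and $\lambda\ge1/\ell$, define
$$\varphi_u(x)=w(\lambda t)\,V(y/\ell),\qquad\text{where }x=p(u)+tu+y,\quad y\perp u.$$
Put $\gamma=1/2$ in case (A) and $\gamma=1$ in case (B).

**Lemma 4.4.** *Suppose that $\lambda\ell^2$ is sufficiently large in case (A), or that $\lambda\ell$ is sufficiently large in case (B). Then, for all $u\in U$,*
$$\Big|\int\chi\,\Delta(\zeta\varphi_u)\Big|\ge c\,\lambda^{2-d/2-\gamma}.$$

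*Proof.* Up to sign, the integral is the flux of $\nabla(\zeta\varphi_u)$ through $\Gamma$.

(A) In $B_*$, the interface is a graph $t=q(y)$ with $q(0)=0$, $\nabla q(0)=0$, $|\det D^2q(0)|\ge c$, and $|\nabla q(y)|\ge c|y|$. These bounds, and bounds on all derivatives of $q$, are uniform in $u$. Substitute $y=\ell z$ and put $\tilde q(z)=\ell^{-2}q(\ell z)$. The flux becomes
$$\ell^{d-1}\int_1^2\widehat w(\xi)\int e^{i\xi\lambda\ell^2\tilde q(z)}\big(i\xi\lambda A_0(z)+A_1(z)\big)\,dz\,d\xi,$$
where
$$A_0=\zeta V,\qquad A_1=-\zeta\,\nabla\tilde q\cdot\nabla V+V\,(\partial_t\zeta-\nabla q\cdot\nabla_y\zeta),$$
and $\zeta$ and its derivatives are evaluated on the graph.

Both amplitudes are bounded in the Schwartz class, uniformly in $\ell$ and $u$, and $A_0(0)=1$. On their supports, $|\nabla\tilde q(z)|\ge c|z|$, and the derivatives of $\tilde q$ of order at least two are uniformly bounded. Apply stationary phase near $z=0$ [6, Theorem 7.7.5], and integrate by parts elsewhere. The inner integral equals
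$$i\xi\lambda\,(\xi\lambda\ell^2)^{-(d-1)/2}\Big(k_u+O\big((\lambda\ell^2)^{-1}\big)\Big),$$
where $k_u$ is independent of $\xi$ and $|k_u|\asymp1$. Since $\widehat w\ge0$, the flux has modulus at least $c\lambda^{(3-d)/2}$.

(B) Let the sides have unit directions $e_1,e_2$ and outward normals $n_1,n_2$. Terms in which the derivative falls on $V$ or $\zeta$ contribute $O(1/(\lambda\ell))$. By dominated convergence, as $\lambda\ell\to\infty$ the flux tends, uniformly in $u$, to
$$\sum_{k=1}^2(u\cdot n_k)\int_0^\infty w'(s\,u\cdot e_k)\,ds=-\sum_{k=1}^2\frac{u\cdot n_k}{u\cdot e_k}.$$
The modulus of this sum is $|\det(e_1,e_2)|/|(u\cdot e_1)(u\cdot e_2)|\ge c$. ∎

The last step combines (2.1), used as in [10], with an observation exploited in [4]: a neuron interacts only with frequencies parallel to its normal.

*Proof of Lemma 3.1.* For a small constant $c_2\le1$ and a large constant $C_2$, chosen below in this order, set
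$$\lambda=(c_2/\varepsilon)^{1/\gamma},\qquad\ell=(C_2\Lambda)^{-2},\qquad r=\frac1{\lambda\ell}.$$
Both parts of the lemma follow from
$$1+\operatorname{Osc}(\mathcal N)\ge c\min\big\{\lambda^{(d+2)/4},\,(\lambda\ell)^{d-1}\big\}.\tag{4.5}$$

In case (A), the assumption $\varepsilon\Lambda^2\le c$ makes $\lambda\ell^2$ large. In case (B), (4.5) is trivial unless $\lambda\ell$ is large. So we may apply Lemma 4.4. Let $h$ be as in Lemma 4.2. If $r^{d-1}>c_1h$, then (4.5) holds. Otherwise that lemma supplies a set $\mathcal J$ with $|\mathcal J|\asymp(\lambda\ell)^{d-1}$.

Let $\varphi_j$ be $\varphi_{u_j}$ multiplied by a complex number of modulus one, chosen so that $\int\chi\Delta(\zeta\varphi_j)>0$. Put $\Phi=\sum_{j\in\mathcal J}\varphi_j$. The Fourier transform of $\varphi_j$ is supported where $\lambda\le|\xi|\le3\lambda$ and $\angle(\xi,u_j)\le r$. The $\varphi_j$ are therefore orthogonal, and
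$$\|\Delta(\zeta\Phi)\|_{L^2}\le C\lambda^2\big(|\mathcal J|\lambda^{-1}\ell^{d-1}\big)^{1/2}\le C|\mathcal J|\lambda^{2-d/2}.$$
Since $\varepsilon=c_2\lambda^{-\gamma}$, Lemma 4.4 and (2.1) give, for small $c_2$,
$$\Big|\sum_i\alpha_i\psi(H_i)\Big|=\Big|\int\mathcal N\Delta(\zeta\Phi)\Big|\ge c\,|\mathcal J|\,\lambda^{2-d/2-\gamma},\qquad\text{where }\psi(H)=\int_H\zeta\Phi.\tag{4.6}$$

Choose an even smooth function $\beta$, supported in $[-1,1]$ and equal to $1$ on $[-1/2,1/2]$. For $H=\{a\cdot x=b\}$, define
$$\beta_j(H)=\beta\Big(\frac{a\cdot p_j-b}{r}\Big),\qquad\psi_0(H)=\sum_{j\in\mathcal J}\beta_j(H)\int_H\varphi_j .$$
By the Fourier slice theorem [5], $\int_H\varphi_j=0$ unless $\angle(a,u_j)\le r$. Thus the $j$th term is supported in $\mathcal B_j$, where it is bounded by $C\ell^{d-1}$. Lemma 4.2 gives
$$\Big|\sum_i\alpha_i\psi_0(H_i)\Big|\le C\ell^{d-1}\varepsilon h^{-2}.\tag{4.7}$$

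It remains to treat
$$(\psi-\psi_0)(H)=\sum_{j\in\mathcal J}\Big[(1-\beta_j(H))\int_H\varphi_j-\int_H(1-\zeta)\varphi_j\Big].$$
Both terms in brackets involve only points where $\lambda|t|+|y|/\ell\ge c/\ell$, in the coordinates of $\varphi_j$. For the first term, this follows from
$$r/2\le|a\cdot(x-p_j)|\le|t|+r|y|.$$
For the second, it follows from $|x-p_j|\ge\rho_0/4$. At such points, $\varphi_j$ and its derivatives of order at most two are bounded by
$$C\lambda^2\exp\big(-c\ell^{-1/2}-c|x-p_j|^{1/2}\big).$$
Differentiating a hyperplane integral twice in $(a,b)$ introduces at most two derivatives of the integrand and a factor $C(1+|x|)^2$. The first two derivatives of $\beta_j$ are $O(\lambda^2)$. Hence
$$\|\psi-\psi_0\|_{C^2}\le C\lambda^Ce^{-cC_2\Lambda}.$$

Both $\psi$ and $\psi_0$ vanish on hyperplanes missing $B_*$, so Lemma 4.3 applies to their difference. We have $W(\mathcal N)\le e^\Lambda$, $1\le\lambda\le e^{2\Lambda}$, and $\Lambda\ge\log2$. For large $C_2$, the contribution of $\psi-\psi_0$ is therefore at most half of the lower bound in (4.6). Comparing with (4.7), we get
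$$(\lambda\ell)^{d-1}\lambda^{2-d/2-\gamma}\le C\ell^{d-1}\lambda^{-\gamma}h^{-2}.$$
Thus $h^{-2}\ge c\lambda^{(d+2)/2}$, which proves (4.5). ∎

## 5. Proof of Lemma 3.2

We first approximate a smoothed version of $\chi$ by a network whose slope jumps have controlled total size. We then add a random sawtooth of height $O(\varepsilon)$. The sawtooth creates turning points of its own, but its slope prevents most of the other neurons from creating any.

We use a standard ridge representation; see [10] and [9, Lemma 2.1].

**Lemma 5.1.** *Let $f\in C_c^\infty(\mathbb R^q)$ be real, with $q\ge2$. On any compact set, $f$ is a uniform limit of finite sums $\sum_i\alpha_i\sigma(a_i\cdot z-b_i)$ with $|a_i|=1$ and $\sum_i|\alpha_i|(1+|b_i|)\le C$. The constant depends only on $q$, a ball containing the support of $f$, and bounds on finitely many derivatives of $f$.*

*Proof.* Fourier inversion in polar coordinates gives $f(z)=\int_{S^{q-1}}f_a(a\cdot z)\,da$, where
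$$f_a(t)=c_q\operatorname{Re}\int_0^\infty s^{q-1}\widehat f(sa)e^{ist}\,ds.$$
Three integrations by parts give $|f_a''(t)|\le C(1+|t|)^{-3}$. Since $f_a$ and $f_a'$ vanish at $-\infty$, we have $f_a(t)=\int f_a''(b)\sigma(t-b)\,db$. Truncate the resulting integral over $(a,b)$ and take Riemann sums. ∎

In both cases below we construct a network within $C\varepsilon$, uniformly on $\Omega$, of a function $F$ satisfying $0\le F\le1$ and $\|\chi-F\|_{L^2}\le C\varepsilon$. Replacing $\mathcal N$ by $(\mathcal N+C\varepsilon)/(1+2C\varepsilon)$ puts its values in $[0,1]$ without changing its turning points. Dividing $\varepsilon$ by a constant then gives the required error. The Lipschitz constants will be polynomial in $1/\varepsilon$, so (2.2) gives the bound on $W$.

### 5.1. Smooth $\Gamma$

Choose a smooth function $\rho$ that is negative in $D$, positive outside $\overline D$, and equal to $1$ outside a ball, with $\nabla\rho\ne0$ on $\partial D$. Let $S$ be a smooth nondecreasing function that equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$. Put $F_k=S(2^k\rho)$, and take $F=F_n$ with $2^{-n}\asymp\varepsilon^2$.

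We use the parabolic decomposition familiar from curvelet approximation [2]. A smooth partition of unity at scale $2^{-k/2}$ splits $F_k-F_{k-1}$ into $O(2^{k(d-1)/2})$ pieces. For each piece choose a point $x_*\in\partial D$ within distance $C2^{-k/2}$ of its support, with unit normal $u$, and write
$$x=x_*+2^{-k}tu+2^{-k/2}y,\qquad y\perp u.$$
Both $\rho$ and its tangential gradient vanish at $x_*$. In the variables $(t,y)$, the piece therefore has uniformly bounded support and uniformly bounded derivatives of every order.

Apply Lemma 5.1 to every piece and to $1-F_0$. Returning to the variable $x$ multiplies the slopes at level $k$ by at most $2^k$. We obtain a two-layer NN function $\mathcal N_0$ with $|F-\mathcal N_0|\le\varepsilon$ on $\Omega$ and
$$M:=\sum_i|\alpha_i|\le C\sum_{k\le n}2^{k(d+1)/2}\le C\varepsilon^{-(d+1)}.$$

For an integer $m\ge1$ and independent uniform variables $t_j\in[0,1]$, set
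$$\mathcal N=\mathcal N_0+Y,\qquad Y(x)=\varepsilon\sum_{j=1}^dt_j\operatorname{dist}(mx_j,\mathbb Z).\tag{5.1}$$
Fix a line with direction $v$. On its intersection with $\Omega$, $Y$ has at most $Cm$ kinks. Elsewhere its slope is $\varepsilon m\sum_j\pm t_jv_j$, a random variable with density at most $\sqrt d/(\varepsilon m)$. In particular, all slopes of $\mathcal N$ on the line are almost surely nonzero.

A kink of $\mathcal N_0$ that is not a kink of $Y$ is a turning point only if the slope of $Y$ falls in a fixed interval, whose length is the size of the slope jump. These jumps sum to at most $M$. Hence, on every line,
$$\mathbb E\,T\le Cm+\frac{CM}{\varepsilon m}.$$
Take $m=\lceil\varepsilon^{-(d+2)/2}\rceil$ and integrate over lines. Some choice of the $t_j$ gives $\operatorname{Osc}(\mathcal N)\le C\varepsilon^{-(d+2)/2}$.

### 5.2. Polyhedral $\Gamma$

Let $\Gamma$ lie in distinct hyperplanes $\{L_j=0\}$, $1\le j\le q$, where $q\ge2$ and $|L_j|\le1$ on $\Omega$. Almost everywhere, $\chi=X(\operatorname{sgn}L_1,\dots,\operatorname{sgn}L_q)$ for some function $X$ with values in $\{0,1\}$.

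Choose a smooth $\beta\ge0$, supported in $\{1/2\le|t|\le2\}$, with $\sum_{k\ge0}\beta(2^kt)=1$ for $0<|t|\le1$. Then $f(z)=X(\operatorname{sgn}z)\prod_j\beta(z_j)$ belongs to $C_c^\infty(\mathbb R^q)$, and
$$\chi=\sum_{k_1,\dots,k_q\ge0}f(2^{k_1}L_1,\dots,2^{k_q}L_q)\quad\text{almost everywhere}.$$
Let $F$ be the sum of the terms for which $k_j+k_{j'}\le2n$ whenever $j\ne j'$. Then $0\le F\le1$. Moreover, $F=\chi$ almost everywhere outside the sets $\{|L_jL_{j'}|\le4^{1-n}\}$, whose total measure is at most $Cn4^{-n}$. Take the least $n\ge1$ with $n4^{-n}\le\varepsilon^2$.

There are at most $(2n+1)^q$ retained terms. In each, the largest index $k_j$ is at most $2n$, and all the others are at most $n$. By Lemma 5.1, $F$ is within $\varepsilon$ of a sum $\mathcal N_0$ of neurons
$$\alpha_i\,\sigma\big(\mu_iL_{j(i)}+\tilde L_i\big),$$
where the $\tilde L_i$ are affine and, for some numbers $B_i\ge1$,
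$$|\mu_i|\le4^n,\qquad\sup_\Omega|\tilde L_i|+|\nabla\tilde L_i|\le B_i,\qquad\sum_i|\alpha_i|B_i\le C2^nn^q.$$

Let $S:[-1,1]\to[0,1]$ now be a sawtooth with $m$ equal teeth of height one on $[-4^{-n},4^{-n}]$ and on each dyadic interval $\pm[2^{-k-1},2^{-k}]$, $0\le k<2n$. It has $O(mn)$ kinks, and
$$|S'(t)|\ge\frac m{|t|+4^{-n}}.$$
With $Y$ as in (5.1) and further independent uniform variables $t_j'\in[0,1]$, put
$$\mathcal N=\mathcal N_0+Y+\varepsilon\sum_{j=1}^qt_j'\,S(L_j).$$

Suppose that a line with direction $v$ crosses the $i$th neuron at $x\in\Omega$, away from the kinks of the sawtooth terms. Write $j=j(i)$. Since $|\mu_iL_j(x)|\le B_i$ and $|\mu_i|4^{-n}\le B_i$, we have $|\mu_i|\le2B_i|S'(L_j(x))|/m$. The slope jump of this neuron along the line is thus at most
$$\frac{2|\alpha_i|B_i}{m}\,Q,\qquad\text{where }Q=m+|S'(L_j(x))|\,|v\cdot\nabla L_j|.$$
The slope of $\mathcal N-\mathcal N_0$ at $x$ is a sum of independent uniform variables, one of which ranges over an interval of length at least $c\varepsilon Q$. Its density is therefore at most $C/(\varepsilon Q)$. Counting as in Subsection 5.1 gives
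$$\mathbb E\,T\le Cmn+\frac{C2^nn^q}{\varepsilon m}.$$
With $m=\lceil1/\varepsilon\rceil$, some choice of the random variables gives $\operatorname{Osc}(\mathcal N)\le C\varepsilon^{-1}\log^{q+1}(1/\varepsilon)$. This proves Lemma 3.2. ∎

## 6. Examples

We apply the results to the four examples in [1, Section 5]. Fix a sufficiently large exponent $A$, and let $K(\varepsilon)$ be the infimum of $\operatorname{Osc}(\mathcal N)$ over all $\varepsilon$-approximations with $\operatorname{Lip}(\mathcal N)\le\varepsilon^{-A}$. The statements below hold as $\varepsilon\to0$ with $d$ fixed.

### 6.1. A circle and a sphere

For the circular interface in the unit square, Theorem 3.3 gives
$$c\,\varepsilon^{-2}\log^{-2}(1/\varepsilon)\le K(\varepsilon)\le C\varepsilon^{-2}.$$
For the spherical interface $\{|x|=0.7\}$ in $(0,1)^3$, it gives
$$K(\varepsilon)\asymp\varepsilon^{-5/2}.$$
In both cases, the three-layer function (1.1) reaches any accuracy with at most one turning point on each line.

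### 6.2. A hypercube

Let $\Omega=(0,1)^d$ and $\Omega_1=(0,1/2)^d$, with $d\ge3$. Each subspace $\{x_i=x_j=1/2\}$, $i\ne j$, is an edge, so Theorem 3.4 gives $K(\varepsilon)=\varepsilon^{-1+o(1)}$. Here (1.1) uses only $d+1$ hidden neurons at every accuracy. By Corollary 3.5, a single hidden layer of any size cannot approximate $\chi$ arbitrarily well while keeping values in $[0,1]$ and convex sublevel sets.

### 6.3. A non-convex polygon

The H-shaped region in [1] has twelve corners, so again $K(\varepsilon)=\varepsilon^{-1+o(1)}$. The $2$–$12$–$3$–$1$ networks constructed there have a bounded number of linear pieces on each line. Their oscillation therefore stays bounded as the error tends to zero.
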